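\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\ANF}{\mathsf{ANF}}
\newcommand{\T}{\mathcal T}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\dual}{\mathord{\sim}}
\newcommand{\ran}{\operatorname{ran}}

\title{The Price of Normal Forms in Walukiewicz's Completeness Proof:\\ Doubly and Triply Exponential Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
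\maketitle

\begin{abstract}
We prove lower bounds for the normal forms used in Walukiewicz's completeness proof for the modal $\mu$-calculus and in Tamura's reconstruction of it.
There are disjunctive formulas $\widehat\alpha_n(x)$ of length $O(n)$ such that every clean aconjunctive equivalent of $\mu x.\widehat\alpha_n(x)$ has $2^{2^{\Omega(n)}}$ bound variables.
We also show that every clean guarded formula has a \emph{maximal} disjunctive equivalent: one that is a tableau consequence of every clean guarded formula entailing it, when $\top$ is disregarded in comparing literals.
With maximal forms, the least-fixpoint step of the completeness proof needs no lifting theorem.
The price is one further exponential. In the worst case, maximal equivalents have triply exponential length, even if they need only be aconjunctive, and maximal disjunctive automata have doubly exponentially many states.
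All three bounds are tight up to a polynomial in the top exponent. The examples use $O(n)$ propositional variables, and the bounds for formulas concern length rather than closure size.
\end{abstract}

\noindent\textbf{Keywords:} modal $\mu$-calculus, tableau consequence, automaton normal form, aconjunctive formulas, guidable automata, succinctness.

\section{Introduction}

\subsection{Background}

Kozen~\cite{Koz} proved his axiomatisation $\Koz$ of the modal $\mu$-calculus complete for refuting \emph{aconjunctive} formulas, in which no least-fixpoint variable is active on both sides of a conjunction. Walukiewicz~\cite{Wal} reached the full language by passing through the disjunctive formulas of~\cite{JW}. Tamura~\cite{Tam} calls these formulas \emph{automaton normal forms} (ANF), and reorganises the proof around a theorem that lifts tableau consequence through positive contexts.

We ask how much a different choice of normal form could improve this proof. It might make the formulas smaller, or it might make the lifting theorem unnecessary.

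\subsection{Normal forms in the reduction}

Write $\T_\alpha\Rightarrow\T_\psi$ for tableau consequence, a simulation between tableaux that implies $\alpha\models\psi$. Three of the claims in~\cite{Tam} concern us, and we keep their letters.
\begin{itemize}
\item[(b)] Each formula has an equivalent in ANF.
\item[(g)] If $\widehat\alpha(x)$ is in ANF and $\widehat\varphi$ is the normal form constructed for $\mu x.\widehat\alpha(x)$, then $\T_{\widehat\alpha(\widehat\varphi)}\Rightarrow\T_{\widehat\varphi}$.
\item[(h)] A tableau consequence from an aconjunctive formula to an ANF formula yields a derivation in $\Koz$.
\end{itemize}
The normal form for~(b) is read off a finite tree that may be doubly exponential~\cite[Remark~4.15]{Tam}. The first question is whether this size is avoidable, perhaps by settling for an aconjunctive formula.

Claim~(g) is where the lifting theorem is used. The entailment $\widehat\alpha(\widehat\varphi)\models\widehat\varphi$ is trivial, and the work lies in turning it into a tableau consequence. Call $\psi$ \emph{maximal} if $\alpha\models\psi$ implies $\T_\alpha\Rightarrow\T_\psi$ for all clean guarded $\alpha$. The second question is whether maximal normal forms exist, and how large they must be.

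\subsection{Related work}

Kupke, Marti and Venema~\cite{KMV21} construct disjunctive equivalents of singly exponential \emph{closure size}. That measure can be exponentially smaller than the number of subformulas~\cite{BFL}, and making a formula clean can increase it exponentially~\cite{KMV20}. These gaps concern given formulas and their renamings, whereas our bounds concern all equivalents in a fragment. Lehtinen~\cite{Leh} studies the alternation depth of disjunctive equivalents. Hausmann, Schr\"oder and Deifel~\cite{HSD} relate aconjunctivity to limit-determinism, which is the viewpoint behind our threads.

Our counting of loops adapts the method of Ehrenfeucht and Zeiger~\cite{EZ} for regular expressions, in the cycle-rank form due to Gruber and Holzer~\cite{GH}. See also the doubly exponential bounds of Gelade and Neven~\cite{GN} and the bound for reducible flow graphs in~\cite{CFT}. Aconjunctive formulas need a further argument, because they can run parallel threads under greatest fixpoints and can look ahead through side conjuncts.

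Maximal formulas are a modal counterpart of the \emph{guidable} automata of Colcombet and L\"oding~\cite{CL}. Our existence proof adapts their argument by complementation and positional determinacy. A doubly exponential lower bound for guidable automata on binary trees is given in~\cite{Lod}. The modal setting requires a different example, since a modal formula cannot prevent a successor from being duplicated. The earlier proofs of Claim~(g) in~\cite{Wal,ESV,Tam} instead resolve merging traces by explicit bookkeeping.

\subsection{Contributions}

Let $\exp_k$ denote the $k$-fold iterate of $x\mapsto2^x$.

\paragraph{One least fixpoint costs two exponentials.}
Theorem~\ref{thm:double} gives ANF formulas $\widehat\alpha_n(x)$ of length $O(n)$ such that every clean aconjunctive equivalent of $\mu x.\widehat\alpha_n(x)$ has $\exp_2(\Omega(n))$ bound variables. The equivalent may be unguarded and may have any alternation depth. Thus no construction for Claim~(b) avoids doubly exponential length.

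\paragraph{Maximal normal forms.}
Every clean guarded formula has a maximal equivalent in ANF (Theorem~\ref{thm:exist}). Here $\top$ is disregarded when literals are compared (Remark~\ref{rem:top}). For this normal form Claim~(g) is immediate (Corollary~\ref{cor:step}).

\paragraph{Maximality costs a third exponential.}
Theorem~\ref{thm:triple} gives formulas of length $O(n)$ whose maximal aconjunctive equivalents have $\exp_3(\Omega(n))$ bound variables, and whose maximal automata have at least $2^{2^n}$ states. These formulas are themselves aconjunctive and use only least fixpoints. The same bound on variables holds for any ANF equivalent that satisfies Claim~(g) for all presentations of the fixpoint (Remark~\ref{rem:pres}).

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Equivalent sought} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
ANF or aconjunctive formula (length) & $\exp_2(\Omega(n))$ & $\exp_2(n^{O(1)})$\\
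Maximal disjunctive automaton (states) & $\exp_2(\Omega(n))$ & $\exp_2(n^{O(1)})$\\
Maximal ANF or aconjunctive formula (length) & $\exp_3(\Omega(n))$ & $\exp_3(n^{O(1)})$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for clean guarded formulas of length $n$. The number of propositional variables may grow with $n$.}
\end{table}

\paragraph{Reading guide and sources.}
Section~\ref{sec:max} constructs maximal forms. Section~\ref{sec:lower} derives the lower bounds for formulas from one pumping theorem, which Section~\ref{sec:pump} proves. These two sections use only the definition of maximality from Section~\ref{sec:max}. We quote basic results on tableaux from~\cite{Tam}, determinisation~\cite{Pit}, recognition of $\omega$-regular languages by finite semigroups~\cite{Buc}, and positional strategies for Rabin conditions~\cite{Kla}.

\section{Preliminaries}

\subsection{Syntax}

Formulas are given by
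\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\nabla\Phi\mid\mu x.\varphi\mid\nu x.\varphi,
\]
where $\Phi$ is a finite set of formulas and bound variables are not negated. The formula $\nabla\Phi$ holds at a world if each member of $\Phi$ holds at some successor and each successor satisfies some member. Put $\Diamond\gamma:=\nabla\{\gamma,\top\}$ and $\nx\gamma:=\nabla\{\gamma\}$. The \emph{length} of a formula is the size of its syntax tree, and $\dual\varphi$ is its De Morgan dual.

A formula is \emph{clean} if no variable is both free and bound, and each bound variable $x$ has just one defining subformula $\eta_xx.\varphi_x$, which may occur repeatedly. It is \emph{guarded} if, within each $\varphi_x$, the variable $x$ occurs only under $\nabla$. Renaming binders apart makes any formula clean and preserves its length.

\begin{definition}[Aconjunctivity and ANF]
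In a clean formula, let $\preceq$ be the least preorder on bound variables with $x\preceq y$ whenever $x$ is free in $\eta_yy.\varphi_y$. A variable $x$ is \emph{active} in a subformula $\gamma$ if $x\preceq y$ for some bound variable $y$ that is free in $\gamma$. We call $\gamma$ \emph{pending} if some $\mu$-variable is active in it. The formula is \emph{aconjunctive} if no $\mu$-variable is active in both conjuncts of a conjunction.

The class $\ANF$ consists of the clean guarded formulas built by $\bigwedge L$, $\nabla\Phi\land\bigwedge L$, disjunction and binders. Here $L$ is a set of literals, and a bound variable may not occur as a conjunct. Every ANF formula is aconjunctive.
\end{definition}

\subsection{Evaluation games}

The graph $G_\psi$ of a clean formula $\psi$ has vertex set $\Sub(\psi)$. It has edges to immediate subformulas and \emph{regeneration} edges $x\to\varphi_x$.

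The evaluation game has positions $(\gamma,s)$, where $\gamma\in\Sub(\psi)$ and $s$ is a world, and it follows these edges. Player $\exists$ chooses disjuncts and $\forall$ chooses conjuncts. At $(\nabla\Phi,s)$, player $\forall$ chooses either $\theta\in\Phi$ or a successor $s'$ of $s$, player $\exists$ chooses the other, and play continues at $(\theta,s')$. At a literal other than a bound variable, $\exists$ wins iff the literal is true. In all our games a player who cannot move loses.

In an infinite play there is an outermost variable $x$ among those regenerated infinitely often, and the play eventually stays in $\Sub(\varphi_x)$. It is won by $\exists$ iff $\eta_x=\nu$. She has a winning strategy from $(\psi,s)$ iff $\psi$ holds at $s$~\cite[Theorem~2.12, Lemma~3.9]{Tam}.

\begin{lemma}[Activity]\label{lem:active}
Let $\psi$ be clean.
\begin{enumerate}
\item If $\gamma\to\gamma'$ in $G_\psi$ and $x$ is active in $\gamma'$ but not in $\gamma$, then $\gamma=\eta_xx.\varphi_x$.
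\item A play that visits non-pending formulas infinitely often is won by $\exists$.
\item If $\psi$ is aconjunctive, a pending conjunction has exactly one pending conjunct.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Boolean and modal edges introduce no free variables. If $x$ is active in $\varphi_y$, then $x\preceq y$. So $x$ is active in the formula $y$, and also in $\eta_yy.\varphi_y$ unless $x=y$.

(2) Suppose that the outermost variable $x$ regenerated infinitely often is a $\mu$-variable. Its binder is visited only finitely often. Applying~(1) backwards from the visits to $x$ shows that $x$ is eventually always active.

(3) At least one conjunct is pending. Suppose that $\mu$-variables $x,x'$ are active in the two conjuncts through free variables $y,y'$. Both binders of $y,y'$ enclose an occurrence of the conjunction, so one of these variables, say $y$, equals the other or is free in its defining formula. Then $x\preceq y\preceq y'$, and $x$ is active in both conjuncts.
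\end{proof}

\subsection{Canonical tableaux and consequence}

We recall the definitions of~\cite[Section~3]{Tam}. The tableau $\T_\psi$ of a clean guarded formula alternates between choice nodes and modal nodes. We write $L(t)$ for the label of a node and $C(t)$ for its children. The root is a choice node labelled $\{\psi\}$.

At a choice node, a \emph{choice function} selects one disjunct of every disjunction. One decomposes the label through selected disjuncts, both conjuncts, binders and regenerations, until only literals and $\nabla$-formulas remain. The \emph{outcome} records this set, the origins of its elements and the variables regenerated on the way. There is one modal child for each outcome.

A modal node is \emph{$\nabla$-free} if its label has no $\nabla$-formula, and is a leaf if its literals are inconsistent. A consistent modal node $m$ has, for each $\nabla\Phi\in L(m)$ and $\theta\in\Phi$, a child labelled
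\[
\{\theta\}\cup\{\textstyle\bigvee\Psi\mid\nabla\Psi\in L(m),\ \Psi\ne\Phi\}.
\]
A \emph{trace} follows one formula along a branch. An infinite branch is \emph{even} if it has a trace whose outermost infinitely regenerated variable is a $\mu$-variable, and \emph{odd} otherwise.

In the \emph{tableau game}, $\exists$ moves from $(t,s)$ by choosing $m\in C(t)$ whose literals hold at $s$. She wins if $m$ is $\nabla$-free. Otherwise $\forall$ chooses a child of $m$ or a successor of $s$, and she chooses the other. She wins an infinite play iff its branch is odd.

\begin{definition}[Tableau consequence]
We write $\T_\alpha\Rightarrow\T_\psi$ if some relation $Z$ between nodes of the same kind relates the roots and satisfies the following clauses.
\begin{description}
\item[(R-ch)] For a choice pair $(\tilde t,t)\in Z$, each child of $\tilde t$ is related to a child of $t$.
\item[(R-loc)] For a modal pair $(\tilde m,m)\in Z$ with $\tilde m$ consistent, the literals of $m$ other than $\top$ belong to $L(\tilde m)$, and $m$ is $\nabla$-free if $\tilde m$ is.
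\item[(R-back)] If moreover $m$ is not $\nabla$-free, each child of $m$ is related to a child of $\tilde m$.
\item[(R-forth$^2$)] Under the same assumptions, each consistent grandchild of $\tilde m$ is related to a grandchild of $m$.
\item[(R-par)] If two infinite branches have their modal nodes related at every depth and the right branch is even, then the left branch is even.
\end{description}
\end{definition}

We use three results of~\cite{Tam} on clean guarded formulas.
\begin{enumerate}[(T1)]
\item $\psi$ holds at $s$ iff $\exists$ wins the tableau game from the root and $s$ (Theorem~3.12).
\item $\T_\alpha\Rightarrow\T_\psi$ implies $\alpha\models\psi$ (Proposition~3.31 and Theorem~3.12).
\item If $\alpha$ is aconjunctive, $\psi\in\ANF$, no bound variable of either occurs in the other, and $\T_\alpha\Rightarrow\T_\psi$, then $\Koz$ derives $\alpha\to\psi$ (Corollary~5.3).
\end{enumerate}

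\begin{remark}[The literal $\top$]\label{rem:top}
Clause (R-loc) in~\cite{Tam} makes no exception for $\top$, so that, read literally, $\T_p\Rightarrow\T_\top$ fails. The exception leaves the proofs of (T2) and (T3) unchanged: $\top$ holds everywhere, and its dual $\bot$ closes a refutation branch. It only enlarges $\Rightarrow$, so our lower bounds hold under both readings.
\end{remark}

\subsection{Disjunctive automata}

An \emph{automaton} $\mathcal A=(Q,q_I,\Delta,\Omega)$ has finitely many states, an initial state $q_I$ and priorities $\Omega:Q\to\mathbb N$. Each state $q$ has a finite set $\Delta(q)$ of \emph{moves} $(L,\Phi)$ or $(L,*)$, where $L$ is a consistent set of literals $p,\neg p$ and $\Phi\subseteq Q$.

At $(q,s)$, player $\exists$ chooses a move whose literals hold at $s$. She wins at once with $(L,*)$, while $(L,\Phi)$ is played like $\nabla\Phi$. An infinite state sequence is \emph{even} or \emph{odd} according to its largest recurring priority, and she wins the odd ones.

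The tree $\T_{\mathcal A}$ has as choice nodes the finite runs $q_0\delta_0q_1\cdots q_k$, where $q_0=q_I$, $\delta_i\in\Delta(q_i)$ and $q_{i+1}$ is a state in $\delta_i$. Its modal nodes are runs extended by a move. A modal node carries the literals of that move and is $\nabla$-free iff the move has the form $(L,*)$.

The next two lemmas restate the construction of~\cite[Section~4]{Tam}, with size estimates.

\begin{lemma}[From formulas to automata]\label{lem:toaut}
Let $\varphi$ be clean and guarded of length $n$, and let $\chi\in\{\varphi,\dual\varphi\}$. Then $\chi$ is equivalent to an automaton with $2^{n^{O(1)}}$ states and $n^{O(1)}$ priorities. Its moves use only literals of $\chi$, and its initial moves mention no free variable that is guarded in $\varphi$.
\end{lemma}

\begin{proof}
The labels of $\T_\chi$ are drawn from $O(n)$ formulas, and its even branches are recognised by a B\"uchi automaton with $O(n^2)$ states~\cite[Lemma~4.6]{Tam}. A B\"uchi automaton with $k$ states has a deterministic parity equivalent with $2^{O(k\log k)}$ states and $O(k)$ priorities~\cite{Pit}.

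Take as states the triples consisting of a choice label, a state of this deterministic automaton, and the larger of its last two priorities. The third component is the priority. Each consistent modal child supplies a move. The acceptance game is then the tableau game, so (T1) applies. Finally, decomposing the root does not pass through a $\nabla$.
\end{proof}

\begin{lemma}[From automata to formulas]\label{lem:unfold}
Let $\mathcal A$ have $N$ states, $d$ priorities and $n$ propositional variables, and let every state have a move. There is an equivalent $\chi_{\mathcal A}\in\ANF$ of length $2^{O((n+N)(N+1)^d)}$ whose tableau is isomorphic to $\T_{\mathcal A}$. The isomorphism preserves literals other than $\top$, $\nabla$-freeness and the parity of branches.

Moreover, $\chi_{\mathcal A}$ and the members of its $\nabla$-subformulas are marked by states, and the game from a formula marked $q$ is the acceptance game from $q$.
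\end{lemma}

\begin{proof}
Call a run $q_0\delta_0\cdots q_k$ a \emph{loop} if, for some $i<k$, we have $q_i=q_k$ and no priority between these occurrences exceeds $\Omega(q_k)$. Its \emph{return} is the prefix ending at the last such $q_i$. Cut $\T_{\mathcal A}$ at the first loop on each branch.

In any segment of a run without loop prefixes, the states of largest priority are distinct. They split the segment into at most $N+1$ parts with fewer priorities. By induction on $d$, such a run has fewer than $(N+1)^d$ states. Each run has at most $3^n(2^N+1)N$ extensions by a move and a state. This gives the size bound for the formula that we now define.

For a loop $\pi$ with return $\pi'$, put $\chi_\pi:=x_{\pi'}$. For any other run $\pi$ of the cut tree, ending in $q$, put
\[
\chi_\pi:=\eta x_\pi.\Bigl(\bigvee_{(L,*)\in\Delta(q)}\bigwedge L\ \lor\bigvee_{\delta=(L,\Phi)\in\Delta(q)}\bigl(\nabla\{\chi_{\pi\delta q'}\mid q'\in\Phi\}\land\bigwedge L\bigr)\Bigr),
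\]
omitting an empty disjunction. Here $\eta=\mu$ iff $\Omega(q)$ is even. Let $\chi_{\mathcal A}:=\chi_{q_I}$, and mark $\chi_\pi$ by the last state of $\pi$. A formula determines its mark, so distinct moves give distinct modal labels and distinct successor states give distinct children. This is the isomorphism.

An infinite branch or play determines a walk through the cut tree that jumps from loops to their returns. Let $\pi$ be a return of least depth among those used infinitely often. The walk eventually stays in the subtree of $\pi$, and $x_\pi$ is its outermost infinitely regenerated variable.

Let $Y$ consist of the runs in that subtree whose path from $\pi$ contains a priority larger than that of $\pi$. Extending a run does not leave $Y$. By the definition of a loop, neither does a jump within the subtree. Since $\pi\notin Y$ recurs, the walk eventually avoids $Y$. Thus the largest recurring priority is that of $\pi$, and the winning conditions agree.
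\end{proof}

Giving every state a move to an even sink does not change acceptance. So the two lemmas give every clean guarded formula of length $n$ an ANF equivalent of length $\exp_2(n^{O(1)})$.

\section{Maximal normal forms}\label{sec:max}

\subsection{Maximality and the least-fixpoint step}

\begin{definition}[Maximality]
A clean guarded formula $\psi$ is \emph{maximal} if $\T_\alpha\Rightarrow\T_\psi$ for every clean guarded $\alpha$ with $\alpha\models\psi$. An automaton $\mathcal A$ in which every state has a move is \emph{maximal} if $\chi_{\mathcal A}$ is.
\end{definition}

\begin{theorem}[Existence of maximal forms]\label{thm:exist}
Every clean guarded $\varphi$ of length $n$ is equivalent to a maximal automaton with $\exp_2(n^{O(1)})$ states, and to a maximal $\varphi^*\in\ANF$ of length $\exp_3(n^{O(1)})$. The formula $\varphi^*$ has no new free variables, and free variables that are positive or guarded in $\varphi$ remain so.
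\end{theorem}

\begin{corollary}[Fixpoint step; Claim (g)]\label{cor:step}
Let $x$ be positive and guarded in $\widehat\alpha(x)\in\ANF$, and let $\widehat\varphi:=(\mu x.\widehat\alpha(x))^*$ have fresh bound variables. Then $\T_{\widehat\alpha(\widehat\varphi)}\Rightarrow\T_{\widehat\varphi}$, and $\Koz$ derives $\mu x.\widehat\alpha(x)\to\widehat\varphi$.
\end{corollary}

\begin{proof}
The formula $\widehat\alpha(\widehat\varphi)$ is guarded, and it is clean and aconjunctive by~\cite[Lemma~4.4]{Tam}. It is equivalent to $\widehat\varphi$, so maximality gives the tableau consequence. Applying (T3) to a renamed copy of $\widehat\varphi$ derives $\widehat\alpha(\widehat\varphi)\to\widehat\varphi$. The induction rule gives the conclusion.
\end{proof}

This corollary can replace Proposition~6.4 in the proof of the main lemma of~\cite{Tam}. That proposition is the only point at which the completeness proof there uses lifting.

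\subsection{The complement automaton}

\begin{construction}\label{con:C}
Take an automaton $\mathcal D=(Q,q_I,\Delta,\Omega)$ for $\dual\varphi$ from Lemma~\ref{lem:toaut}. Add a state $q_\top$ of odd priority with moves $(\emptyset,\emptyset)$ and $(\emptyset,\{q_\top\})$. Replace each $(L,*)$ by $(L,\emptyset)$ and $(L,\{q_\top\})$. Then delete every move containing a state from which nothing is accepted. These changes preserve acceptance.

Let $\mathcal M$ be a deterministic parity automaton reading relations $R\subseteq Q\times Q$. Its run on $R_1R_2\cdots$ is to be even iff there is an odd sequence $q_0q_1\cdots$ with $q_0=q_I$ and $(q_{i-1},q_i)\in R_i$ for all $i$. By determinisation, $2^{|Q|^{O(1)}}$ states and $|Q|^{O(1)}$ priorities suffice. Write $\rho_I$ for its initial state and $\rho\cdot R$ for its transitions.

The automaton $\mathcal C$ has states $(R,\rho)$, with the priority of $\rho$, and starts at $(\{(q_I,q_I)\},\rho_I)$. A \emph{reply} at $(R,\rho)$ is a function $f$ on the triples $(q,L,\Phi)$ with $q\in\ran R$ and $(L,\Phi)\in\Delta(q)$. Its value is a literal in $L$, a state in $\Phi$, or the symbol $\Diamond$. Put
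\begin{align*}
L_f&:=\{\dual l\mid\text{the literal $l$ is a value of }f\},\\
B_f&:=\{(q,q')\mid f(q,L,\Phi)=q'\text{ for some }L,\Phi\},\\
\mathcal R_f&:=\{B_f\}\cup\{B_f\cup(\{q\}\times\Phi)\mid f(q,L,\Phi)=\Diamond\}.
\end{align*}
Each reply with $L_f$ consistent contributes the following moves:
\begin{enumerate}[(M1)]
\item $(L_f,\{(R',\rho\cdot R')\mid R'\in\mathcal R_f\})$;
\item $(L_f,\emptyset)$, if $\Diamond$ is not a value of $f$;
\item $(L_f,*)$, if all values of $f$ are literals.
\end{enumerate}
The constant reply $\Diamond$ shows that every state has a move.
\end{construction}

A reply gives a reason why each move of $\mathcal D$ fails: a literal is false, a state holds at no successor, or some successor satisfies none of the states.

\begin{lemma}[Soundness]\label{lem:sound}
Every pointed model accepted by $\mathcal C$ satisfies $\varphi$.
\end{lemma}

\begin{proof}
Suppose that $\exists$ has winning strategies for both $\mathcal C$ and $\mathcal D$. We play against both, keeping positions $((R,\rho),s)$ and $(q,s)$ with $q\in\ran R$. Let the strategies choose a move contributed by $f$ and the move $(L,\Phi)$. Since $L_f\cup L$ holds at $s$, the value $f(q,L,\Phi)$ is not a literal. In particular (M3) was not used.

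If the value is a state $q'$, choose $q'$ against $\mathcal D$ and obtain a successor $s'$. Choose $s'$ against $\mathcal C$ and obtain a relation $R'\supseteq B_f$. If the value is $\Diamond$, then (M1) was used. Choose the state with relation $R'=B_f\cup(\{q\}\times\Phi)$ against $\mathcal C$ and obtain $s'$. Choose $s'$ against $\mathcal D$ and obtain $q'\in\Phi$.

In both cases $(q,q')\in R'$, so the plays continue for ever. The sequence of $\mathcal D$-states is odd. Hence the sequence of $\mathcal C$-states is even, a contradiction.
\end{proof}

\begin{lemma}[From entailment to tableau consequence]\label{lem:guide}
If $\alpha$ is clean and guarded and $\alpha\models\varphi$, then $\T_\alpha\Rightarrow\T_{\mathcal C}$.
\end{lemma}

\begin{proof}
\emph{A product game.} At a position $(t,q)$, with $t$ a choice node of $\T_\alpha$, player $\exists$ chooses $m\in C(t)$ and $(L,\Phi)\in\Delta(q)$ with $L(m)\cup L$ consistent. At the resulting position $(m,q,L,\Phi)$ she wins if $m$ is $\nabla$-free. Otherwise $\forall$ chooses $u\in C(m)$ or $q'\in\Phi$, she chooses the other, and play continues at $(u,q')$. She wins an infinite play iff its branch and its state sequence are both odd. Play starts at the root and $q_I$.

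Suppose that she has a winning strategy. Take as worlds the finite plays consistent with it that end at some $(m,q,L,\Phi)$. Make $p$ true at such a world iff $p\in L(m)\cup L$. If $m$ is $\nabla$-free, attach as successors one accepted pointed model for each state in $\Phi$. Otherwise the successors are the extensions of the play to the next such position.

Her strategy answers every challenge $u$ or $q'$ by a successor, and each successor comes with its own $u$ and $q'$. So she wins both the tableau game of $\alpha$ and the acceptance game of $\mathcal D$ in this model. By (T1), this contradicts $\alpha\models\varphi$.

Label $\T_\alpha$ with the priorities of a deterministic automaton for its even branches. The objective of $\forall$ is then a disjunction of two parity conditions, hence a Rabin condition. Such games on countable arenas are determined, and the Rabin player can win positionally whenever he can win~\cite{Kla}. Fix a positional winning strategy $g$ for $\forall$.

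\emph{The relation.} We construct $Z$ from the root pair, with this invariant: if $t$ is paired with a run ending in $(R,\rho)$, then every $(t,q)$ with $q\in\ran R$ occurs in a play consistent with $g$.

Consider such a pair and $m\in C(t)$. If $m$ is inconsistent, pair it with any child of the run. Otherwise define a reply $f$. When $L(m)\cup L$ is inconsistent, let $f(q,L,\Phi)$ be some $l\in L$ with $\dual l\in L(m)$. In the remaining case $(m,q,L,\Phi)$ occurs in a play consistent with $g$, so $m$ is not $\nabla$-free and $g$ moves. If it chooses $q'$, let the value be $q'$. If it chooses $u$, let the value be $\Diamond$ and call $u$ the \emph{witness} of the triple.

We have $L_f\subseteq L(m)$. Pair $m$ with (M3) if it is $\nabla$-free, with (M2) if it is not $\nabla$-free but has no children, and with (M1) otherwise. The chosen move is available in each case. In the last case, pair every $u\in C(m)$ with the child for $B_f$. Also pair the witness of each $(q,L,\Phi)$ with the child for $B_f\cup(\{q\}\times\Phi)$.

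Suppose that $u$ has been paired with the child for $R'$, and that $(q,q')\in R'$. Then one round consistent with $g$ leads from $(t,q)$ to $(u,q')$: either $g$ chooses $q'$ and $\exists$ answers $u$, or $g$ chooses $u$ and she answers $q'$. Since $g$ is positional, these rounds can be concatenated. This preserves the invariant.

\emph{The clauses.} The construction gives (R-ch), (R-loc) and (R-back). Clause (R-forth$^2$) follows from the pairs for $B_f$ and (R-ch). If the right one of two related branches is even, an odd sequence of $\mathcal D$-states runs through its relations. Together with the left branch, this sequence forms a play consistent with $g$. As $\forall$ wins that play, the left branch is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $\varphi^*:=\chi_{\mathcal C}$. Lemma~\ref{lem:sound} gives $\varphi^*\models\varphi$. Lemma~\ref{lem:guide} gives maximality and, with $\alpha=\varphi$ and (T2), the converse entailment. The automaton $\mathcal C$ has $\exp_2(n^{O(1)})$ states and $2^{n^{O(1)}}$ priorities, so Lemma~\ref{lem:unfold} gives the length bound. Its literals are duals of literals of $\mathcal D$, and its initial moves draw only on the initial moves of $\mathcal D$. The assertions on variables follow from Lemma~\ref{lem:toaut}.
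\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A pumping theorem for aconjunctive formulas}

A \emph{letter} is a finite set of propositional variables. Fix a finite set $\Sigma$ of letters, a subset $A$ of size $\ell\ge2$, and for each $a\in A$ a word $c_a\in\Sigma^+$, called a \emph{query}. The queries need not be distinct.

\begin{definition}[Bad blocks and good models]
A word $u\in A^*$ is \emph{balanced} if each letter occurs in it an even number of times. A \emph{bad block} is a word $uc_a$ such that $a$ occurs an odd number of times in $u\in A^*$. A \emph{bad word} is an infinite concatenation of bad blocks.

In a \emph{$\Sigma$-model}, every world has a successor, and the variables true at a world form a letter of $\Sigma$. The model is \emph{good} if every infinite path contains infinitely many factors $c_auc_b$ with $u$ balanced.
\end{definition}

Put $\kappa(\ell):=\lfloor2^\ell/(4\ell^2)\rfloor$.

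\begin{theorem}[Pumping]\label{thm:pump}
Let $\psi$ be clean and aconjunctive, with fewer than $2^{\kappa(\ell)}$ bound variables. Suppose that $\psi$ holds at every world of every good model. Then, for each $z\in\Sigma^*$, there are a $\Sigma$-model and a bad word $w$ such that $\psi$ holds at the first world of a path spelling $zw$.
\end{theorem}

We prove this in Section~\ref{sec:pump} and first give its applications.

\subsection{The cost of one least fixpoint}

Over the variables $p_1,\dots,p_n,r,h$, define
\begin{align*}
\mathsf{start}&:=\mu y.\bigl(\neg r\lor(\nx y\land r\land x)\bigr),\\
\mathsf{odd}_i&:=\mu y_i'.\bigl((\nx\mathsf{start}\land h)\lor(\nx y_i'\land\neg h\land\neg p_i)\lor(\nx y_i\land\neg h\land p_i)\bigr),\\
\mathsf{even}_i&:=\mu y_i.\bigl(h\lor(\nx y_i\land\neg h\land\neg p_i)\lor(\nx\mathsf{odd}_i\land\neg h\land p_i)\bigr),\\
\widehat\alpha_n(x)&:=\neg r\lor\bigvee_{i\le n}(\nx\mathsf{even}_i\land r\land p_i).
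\end{align*}
This is an ANF formula of length $O(n)$ in which $x$ is positive and guarded.

\begin{theorem}[Doubly exponential bound]\label{thm:double}
For $n\ge2$, every clean aconjunctive formula equivalent to $\mu x.\widehat\alpha_n(x)$ has at least $2^{\lfloor2^n/(4n^2)\rfloor}$ bound variables.
\end{theorem}

\begin{proof}
Let $\Sigma$ consist of $a_i=\{p_i\}$, $r_i=\{r,p_i\}$ and $\sharp=\{h\}$. Let $A=\{a_1,\dots,a_n\}$, and let every query be $c=\sharp r_1\cdots r_n$. In each displayed disjunction, exactly one disjunct has all its literals over $p_1,\dots,p_n,r,h$ true at a given letter. So the choices of $\exists$ are forced, and by making them she wins exactly the finite plays.

Suppose that such a play in a good model is infinite. By guardedness it follows an infinite path, which contains a factor $cuc$ with $u$ balanced. To pass the first $\sharp$, the play must enter $\mathsf{start}$ at the following $r_1$. To survive beyond $r_n$, it must pass through $x$ at some $r_i$ and enter $\mathsf{even}_i$ at the next world. From there $p_i$ holds an even number of times before the second $\sharp$, where the play therefore ends. Hence $\mu x.\widehat\alpha_n(x)$ holds throughout every good model.

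Now take $z=r_1a_1c$ and a path spelling $z$ followed by a bad word. By following this path, $\forall$ reaches $\mathsf{start}$ just after the first $\sharp$. Whenever he is at that stage, he picks $i$ such that $a_i$ occurs an odd number of times in the next block. He follows $y$ to $r_i$ and chooses $x$ there. This brings him to $\mathsf{start}$ after the next $\sharp$. The play is infinite, so the formula fails at the first world. Theorem~\ref{thm:pump} gives the bound.
\end{proof}

\subsection{The cost of maximality}

Now let $A=\mathcal P(\{p_1,\dots,p_n\})$, $\Sigma=\mathcal P(\{p_1,\dots,p_n,h\})$ and $c_a=a\cup\{h\}$. Cutting a word after each query divides it into blocks $uc_a$. Call such a block balanced if $u$ is.

For a literal $l$, let $N_l:=\mu x_l.((h\land l)\lor(\neg h\land\Diamond x_l))$. It says that the first query on some path satisfies $l$. Define
\begin{align*}
\mathsf{amb}&:=\textstyle\bigvee_i(N_{p_i}\land N_{\neg p_i}),\\
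\mathsf{eq}&:=\neg h\land\textstyle\bigwedge_i\bigl((p_i\land N_{p_i})\lor(\neg p_i\land N_{\neg p_i})\bigr),\\
\mathsf{ne}&:=\neg h\land\textstyle\bigvee_i\bigl((p_i\land N_{\neg p_i})\lor(\neg p_i\land N_{p_i})\bigr),\\
\zeta&:=\mu y'.\bigl((h\land\nx y)\lor(\mathsf{ne}\land\nx y')\lor(\mathsf{eq}\land\nx y)\bigr),\\
\varphi_n&:=\mu y.\bigl(h\lor\mathsf{amb}\lor(\mathsf{ne}\land\nx y)\lor(\mathsf{eq}\land\nx\zeta)\bigr).
\end{align*}
The formula $\varphi_n$ is clean, guarded and aconjunctive, and has length $O(n)$.

Let $\alpha_n:=\chi_{\mathcal B}$ for the following automaton $\mathcal B$. Its states are the vectors in $\mathbb F_2^A$, of priority $0$, and a sink of priority $1$. It starts at the zero vector. For each state and letter $b$ there is one move $(L_b,\{q'\})$, where $L_b$ describes $b$ completely. From a vector, a letter $a\in A$ flips coordinate $a$. A query leads from zero to the sink and from every other vector to zero. In a $\Sigma$-model, $\alpha_n$ thus says that every path has a balanced block. In particular it holds throughout every good model.

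\begin{theorem}[Triply exponential bound]\label{thm:triple}
Let $n\ge3$, and let $\psi$ be a clean guarded formula with $\T_{\alpha_n}\Rightarrow\T_\psi$ and $\psi\models\varphi_n$.
\begin{enumerate}
\item If $\psi$ is aconjunctive, it has at least $\exp_2(2^n-2n-2)$ bound variables.
\item If $\psi=\chi_{\mathcal A}$, then $\mathcal A$ has at least $2^{2^n}$ states.
\end{enumerate}
Every maximal formula equivalent to $\varphi_n$ satisfies the hypotheses on $\psi$.
\end{theorem}

The idea is that $\varphi_n$ looks ahead to the query and counts only the queried letter. A tableau consequence of $\alpha_n$ has to make its choices before the query is known.

For a bad word $w=w_0w_1\cdots$, let $\mathbb K_w$ have worlds $i$ and $i'$ for $i\in\mathbb N$, with edges $i\to i+1$, $i\to i'$ and $i'\to i'$. The letter at $i$ is $w_i$. The letter at $i'$ is the first query in $w_iw_{i+1}\cdots$. Each $i'$ by itself is a good model, since the empty word is balanced.

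\begin{lemma}[The two formulas]\label{lem:two}
We have $\alpha_n\models\varphi_n$, and $\varphi_n$ fails at world $0$ of $\mathbb K_w$ for every bad word $w$.
\end{lemma}

\begin{proof}
Call a world \emph{decided for $a$} if every path from it has first query $c_a$. There $\mathsf{amb}$ fails. If its letter is $b\in A$, then $\mathsf{eq}$ holds iff $b=a$, and $\mathsf{ne}$ holds iff $b\ne a$. Suppose that a play starts a block at such a world in the body of $y$. The rest of the block is also decided for $a$, and the choices of $\exists$ are forced. She reaches the query in the body of $y$, and wins, if $a$ has occurred an even number of times. Otherwise the next block starts at $y$.

In $\mathbb K_w$ every world $i$ is decided and all blocks of $w$ are bad. So $\forall$ wins by following $w$ for ever.

A model of $\alpha_n$, restricted to reachable worlds and the relevant variables, is a $\Sigma$-model. As long as no balanced block has been completed, every path from the current world contains a query. At the start of a block, therefore, either $\mathsf{amb}$ holds and $\exists$ wins, or the world is decided. She thus wins at the first balanced block at the latest.
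\end{proof}

This proves the last sentence of Theorem~\ref{thm:triple}. Fix $\psi$ as in that theorem. Call $\nabla\Phi\in\Sub(\psi)$ \emph{robust} if $\Phi\ne\emptyset$ and $\exists$ wins the evaluation game from $(\theta,s)$ for all $\theta\in\Phi$ and all worlds $s$ of good models.

We use two variants of the evaluation game, which differ from it only at $\nabla\Phi$.
\begin{itemize}
\item In the \emph{strong game} on a $\Sigma$-model, $\exists$ loses if $\Phi=\emptyset$. Otherwise $\forall$ chooses both the member and the successor. A win for her here gives a win in the evaluation game.
\item In the \emph{path game} on an infinite word, $\exists$ loses unless $\nabla\Phi$ is robust. Otherwise she chooses a member, and play advances by one letter.
\end{itemize}

\begin{lemma}[A strategy without look-ahead]\label{lem:online}
There is a strategy $\sigma$ for $\exists$ in the strong game that depends only on the formulas and letters seen so far, and wins from $(\psi,s)$ whenever $\alpha_n$ holds at $s$. Every $\nabla$-formula met in a play from $\psi$ consistent with $\sigma$ is robust.
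\end{lemma}

\begin{proof}
Let $Z$ witness $\T_{\alpha_n}\Rightarrow\T_\psi$. A left choice node has one child for each letter, and a left modal node is consistent and has exactly one child. On arriving at a world, $\exists$ holds a pair $(\tilde t,t)\in Z$ with the current formula in $L(t)$. She starts with the root pair.

Let $\tilde m\in C(\tilde t)$ be the child for the current letter. Clause (R-ch) supplies $m$, and she resolves disjunctions by a choice function with outcome $m$. The play reaches a member of $L(m)$. If this is a literal, it is true by (R-loc).

Suppose that it is $\nabla\Phi$. By (R-forth$^2$) and (R-loc), $m$ has a consistent grandchild. If $\Phi$ were empty, all its grandchildren would contain $\bigvee\emptyset=\bot$. So $\Phi\ne\emptyset$. When $\forall$ chooses $\theta\in\Phi$, clause (R-back) relates the corresponding child of $m$ to the only child of $\tilde m$. This is her next pair.

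An infinite play is a trace on the right branch. If $\alpha_n$ holds initially, the left branch is odd. By (R-par) the right branch is odd too, so she wins.

Finally, let a play consistent with $\sigma$ reach $\nabla\Phi$ after seeing letters $b_0\cdots b_i$. Given a world $s$ of a good model, attach a path with these letters in front of $s$. The new model is good, and the same moves are consistent with $\sigma$ in it. Since $\forall$ can continue to any $(\theta,s)$ with $\theta\in\Phi$, all these positions are winning for $\exists$.
\end{proof}

\begin{lemma}[Bad words]\label{lem:path}
Player $\exists$ does not win the path game from $\psi$ on any bad word $w$.
\end{lemma}

\begin{proof}
Otherwise she wins the evaluation game on $\mathbb K_w$ as follows. She copies her strategy as long as $\forall$ chooses the next world of $w$ at each $\nabla$-formula. Suppose that at $(\nabla\Phi,i)$ he chooses a member of $\Phi$ or the world $i'$ instead. She then moves to a position $(\theta,i')$, which is winning by robustness. So $\psi$ holds at $0$, contrary to $\psi\models\varphi_n$ and Lemma~\ref{lem:two}.
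\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triple}]
(1) Define a translation that fixes literals and variables and commutes with $\land$, $\lor$ and binders. Let it send
\[
\nabla\Phi\ \longmapsto\
\begin{cases}
\nx\bigvee_{\theta\in\Phi}\theta'&\text{if $\nabla\Phi$ is robust},\\
(\nx\bigvee_{\theta\in\Phi}\theta')\land\bot&\text{otherwise},
\end{cases}
\]
where $\theta'$ is the translation of $\theta$. It preserves the free variables of each subformula, and hence dependency and activity. So $\psi'$ is clean and aconjunctive, with the same bound variables as $\psi$.

In a good model, $\sigma$ meets only robust $\nabla$-formulas and wins whichever members and successors are chosen. Hence $\psi'$ holds throughout every good model. Suppose that $\psi'$ holds at the start of a path spelling a bad word $w$. A winning strategy never reaches a conjunct $\bot$, so letting $\forall$ follow the path gives a winning strategy in the path game on $w$. Lemma~\ref{lem:path} excludes this. By Theorem~\ref{thm:pump} with $z$ empty, there are at least $2^{\kappa(2^n)}=\exp_2(2^n-2n-2)$ bound variables.

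(2) By Lemma~\ref{lem:unfold}, robustness depends only on the marks of the members of a $\nabla$-formula. The winner of the path game from a marked formula therefore depends only on its mark and the word.

For $u\in A^*$, play $\sigma$ along $u$, with $\forall$ always choosing the $\nabla$-conjunct and its first member in some fixed order. Player $\exists$ can reproduce this play in the path game on any extension of $u$, and deviations by $\forall$ lead only to true literals. Some extension of $u$ is a bad word, so by Lemma~\ref{lem:path} the play uses no move $(L,*)$. After $u$ it thus reaches a formula marked by some state $q_u$.

Let $u,u'\in A^*$ differ in the parity of some letter $a$, and let $w$ be a bad word. The word $uuc_aw$ begins with a balanced block, so $\sigma$ wins on it. Hence $\exists$ wins the path game from $q_u$ on $uc_aw$. If $q_u=q_{u'}$, she wins from $\psi$ on the bad word $u'uc_aw$, a contradiction. So there are at least $2^{|A|}$ states.
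\end{proof}

\begin{remark}[Independence of the presentation]\label{rem:pres}
Suppose that $\widehat\varphi\in\ANF$ is equivalent to $\varphi_n$, and that $\T_{\widehat\alpha(\widehat\varphi)}\Rightarrow\T_{\widehat\varphi}$ for every $\widehat\alpha(x)\in\ANF$ with fresh bound variables, $x$ positive and guarded, and $\mu x.\widehat\alpha(x)\equiv\widehat\varphi$. Take $\widehat\alpha(x)=\alpha_n\lor\beta\lor(\nx x\land\bot)$, where $\beta$ is a renamed copy of $\widehat\varphi$. Deleting some children of the root of $\T_{\widehat\alpha(\widehat\varphi)}$ leaves a copy of $\T_{\alpha_n}$. Restricting the relation gives $\T_{\alpha_n}\Rightarrow\T_{\widehat\varphi}$, so Theorem~\ref{thm:triple} applies.
\end{remark}

\section{Proof of the pumping theorem}\label{sec:pump}

Fix $\Sigma$, $A$, the queries and $\psi$ as in Theorem~\ref{thm:pump}, and put $k:=\kappa(\ell)$. We first find a balanced word on which $G_\psi$ loses track of the parities. We then enlarge models so that looking ahead gives no information. Finally we pump all threads onto one common bad word.

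\subsection{Loops of a clean formula}

\begin{lemma}[Halving]\label{lem:half}
Let $K\subseteq\Sub(\psi)$ be strongly connected in $G_\psi$ and have exactly $r\ge1$ bound variables among its elements. There is $\theta\in K$ such that each strongly connected subset of $K\setminus\{\theta\}$ has at most $r/2$ of them.
\end{lemma}

\begin{proof}
Let $D(\theta)$ be the set of formulas $\gamma$ \emph{dominated} by $\theta$, meaning that every path from $\psi$ to $\gamma$ contains $\theta$. Domination is a partial order, and every edge entering $D(\theta)$ from outside ends at $\theta$. No variable is active in $\psi$, so $\varphi_x$ dominates $x$ by Lemma~\ref{lem:active}(1). Thus every edge leads either to a shorter formula or to a dominator of its source.

Choose a longest member $\theta(J)$ of each non-empty strongly connected set $J$. Then $J\subseteq D(\theta(J))$. Otherwise an edge of $J$ would enter $\theta(J)$ from outside $D(\theta(J))$, and it would be of neither kind.

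Among the strongly connected $J\subseteq K$ with more than $r/2$ variables, choose one with $D(\theta(J))$ minimal, and put $\theta:=\theta(J)$. Suppose that another such set $J'$ avoids $\theta$. It meets $J$, so it lies inside $D(\theta)$, as it could not re-enter that set. Then $D(\theta(J'))\subsetneq D(\theta)$, contrary to minimality.
\end{proof}

Let $V=\mathbb F_2^A$ be the cube in which vectors differing in one coordinate are adjacent.

\begin{lemma}[The large component]\label{lem:cube}
If $X\subseteq V$ and $|X|\le k\ell$, then $V\setminus X$ has a component $\beta(X)$ with more than $|V|/2$ vertices. For such sets, $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.
\end{lemma}

\begin{proof}
Choose two vectors independently and uniformly. Transform the first into the second by overwriting the coordinates in a fixed order. Each of the $\ell+1$ stages is uniformly distributed, so $X$ is met with probability at most $(\ell+1)k\ell/2^\ell<1/2$. Hence some vector is connected outside $X$ to more than half of $V$. Two sets of this size intersect, which gives the second assertion.
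\end{proof}

A \emph{route} is a sequence $v_0\cdots v_N$ of successively adjacent vectors. A \emph{walk along} it is a path $\gamma_0\cdots\gamma_M$ in $G_\psi$ with a non-decreasing surjection $t:\{0,\dots,M\}\to\{0,\dots,N\}$. We say that $\gamma_j$ is \emph{visited at} $v_{t(j)}$. The walk is \emph{tame} if no formula is visited at more than $\ell$ distinct vectors.

\begin{lemma}[An untrackable route]\label{lem:route}
There is a route along which no walk is tame.
\end{lemma}

\begin{proof}
We prove the following by induction on $j\le k$. If $|X|\le(k-j)\ell$, there is a route in $\beta(X)$ such that every tame walk along it has a closed segment visiting at least $2^j$ distinct bound variables. The case $j=k$ proves the lemma.

For $j=0$, take a route in $\beta(X)$ with more than $|\Sub(\psi)|$ terms. Every walk along it repeats a formula, and every cycle contains a regeneration.

For the step to $j+1$, let $|X|\le(k-j-1)\ell$. For each $Y\subseteq V$ with $|Y|\le\ell$, the induction hypothesis gives a route $\rho_Y$ in $\beta(X\cup Y)\subseteq\beta(X)$. Choose a closed route $\rho$ in $\beta(X)$ having every $\rho_Y$ as a segment, and traverse it $|\Sub(\psi)|$ times.

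Consider a tame walk along the result. Among the first formulas visited at the $|\Sub(\psi)|+1$ endpoints of the traversals, two coincide. This gives a closed segment $\pi$ covering a whole traversal. Let its set of formulas $K$ contain $r$ variables, and take $\theta$ from Lemma~\ref{lem:half}. Let $Y$ be the set of vectors at which $\theta$ is visited. Tameness gives $|Y|\le\ell$.

The part of $\pi$ along $\rho_Y$ is tame and avoids $\theta$. It has a closed segment with at least $2^j$ variables, whose formulas form a strongly connected subset of $K\setminus\{\theta\}$. Hence $r/2\ge2^j$.
\end{proof}

Since $V$ is connected, we can fix a balanced word $u=u_0\cdots u_N$ such that the parity vectors of its non-empty prefixes contain this route as a segment. Every walk along these vectors visits some formula at $\ell+1$ distinct vectors. Two of these visits occur at the same letter. Thus every such walk has the following property:
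\begin{equation}\label{eq:repeat}
\begin{gathered}
\text{some formula is visited at times $t<t'$ such that}\\
\text{$u_t=u_{t'}$ and $u_{t+1}\cdots u_{t'}$ is not balanced.}
\end{gathered}
\end{equation}

\subsection{Removing look-ahead}

The \emph{type} of a world $s$ is the set of $\gamma\in\Sub(\psi)$ such that $\exists$ wins from $(\gamma,s)$. Call a type \emph{good} if it occurs in a good model. Taking a finite disjoint union, fix a good model $\mathbb U$ that realises all good types. For a $\Sigma$-model $\mathbb S$, let $\mathbb S^+$ be the disjoint union of $\mathbb S$ and $\mathbb U$, with added edges from every world of $\mathbb S$ to every world of $\mathbb U$.

\begin{lemma}[Constant types]\label{lem:types}
There are good types $\tau_b$, for $b\in\Sigma$, with the following properties.
\begin{enumerate}
\item If $\mathbb S$ is good, every world of $\mathbb S$ with letter $b$ has type $\tau_b$ in $\mathbb S^+$.
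\item $\psi\in\tau_b$. If $\nabla\Phi\in\tau_b$, then each member of $\Phi$ lies in a good type and each good type meets $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A type is determined by the letter of the world and the set of types of its successors. Indeed, this set determines the winners at $\nabla$-formulas. Since the winning condition ignores finite prefixes, the other winners are found by stopping the game at the first $\nabla$-formula.

If $\mathbb S$ is good, so is $\mathbb S^+$, because every path eventually stays in one of its two parts. The successors of a world of $\mathbb S$ then realise exactly the good types. Every letter occurs in a good model, as it can be placed in front of one. This defines $\tau_b$ and proves~(1). Part~(2) follows from the hypothesis on $\psi$ and the rule for $\nabla$.
\end{proof}

\subsection{Threads and completion of the proof}

\begin{definition}[Threads]
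Let $\gamma$ be pending. A \emph{thread} from $\gamma$ on $w\in\Sigma^\omega$ is a finite or infinite sequence $(\gamma_j,t_j)$, starting at $(\gamma,0)$, such that:
\begin{enumerate}
\item the formulas form a path in $G_\psi$, and $\gamma_j\in\tau_{w_{t_j}}$;
\item $t_{j+1}=t_j+1$ if $\gamma_j$ is a $\nabla$-formula, and $t_{j+1}=t_j$ otherwise;
\item the sequence stops exactly when it reaches a non-pending formula;
\item a pending conjunction is followed by its pending conjunct;
\item if the sequence is infinite, it satisfies the winning condition of $\exists$.
\end{enumerate}
Let $W_\gamma$ be the set of words that have a thread from $\gamma$.
\end{definition}

\begin{lemma}[A common bad word]\label{lem:common}
There is a non-empty product $e$ of bad blocks such that, for all pending $\gamma$, all $z\in\Sigma^+$ and all bad blocks $b_1,b_2,\dots$,
\[
z(eb_1e)(eb_2e)\cdots\in W_\gamma\quad\Longleftrightarrow\quad ze^\omega\in W_\gamma.
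\]
\end{lemma}

\begin{proof}
Each $W_\gamma$ is $\omega$-regular. A nondeterministic Muller automaton guesses the thread one time point at a time and records the variables regenerated there. It enters an accepting sink if the thread ends, or stays for ever, at that time point. By~\cite{Buc}, there is a morphism $\lambda$ from $\Sigma^+$ to a finite semigroup such that membership of $v_0v_1\cdots$ in each $W_\gamma$ depends only on $\lambda(v_0),\lambda(v_1),\dots$.

Let $H$ be the image of the non-empty products of bad blocks. Choose an idempotent $f\in H$ with $|fHf|$ least, and such a product $e$ with $\lambda(e)=f$. If $f'$ is an idempotent power of some $g\in fHf$, then $f'Hf'\subseteq fHf$, and equality holds by minimality. Hence $f\in f'Hf'$ and $f=ff'=f'$. So $fHf$ is a group with identity $f$.

Infinitely many partial products of the elements $\lambda(eb_ie)$ have the same value $g$ in this group. The word on the left therefore factors as $zvv_1v_2\cdots$ with $\lambda(v)=g$ and $\lambda(v_i)=f$. Choose $j\ge1$ with $g^j=f$. Membership is unchanged on passing to $zv(v^j)^\omega=z(v^j)^\omega$, and then to $ze^\omega$.
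\end{proof}

\begin{lemma}[Existence of threads]\label{lem:threads}
Let $z\in\Sigma^+$ begin with the letter $b$. Then $ze^\omega\in W_\gamma$ for every pending $\gamma\in\tau_b$.
\end{lemma}

\begin{proof}
Build a finite model $\mathbb S$ from a path spelling $zeu$. At its end, branch into one path spelling $c_ae$ for each $a\in A$. Let each of these return to the first world after $z$. The paths from the initial world $s$ spell the words
\[
z(euc_{a_1}e)(euc_{a_2}e)\cdots.
\]
Since $e$ ends with a query and $u$ is balanced, $\mathbb S$ is good. By Lemma~\ref{lem:types}, $\exists$ has a winning strategy from $(\gamma,s)$ in $\mathbb S^+$.

Let $\forall$ play against it by choosing the pending conjunct at conjunctions and a successor in $\mathbb S$ at $\nabla$-formulas. Stop at the first non-pending formula. All positions are winning for $\exists$, so the play is a thread by Lemma~\ref{lem:types}(1).

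It remains to specify his choice when leaving a copy of $u$. The part of the play on that copy is a walk along its parity vectors, so it has times $t<t'$ as in~\eqref{eq:repeat}. He chooses the branch $c_a$ for a letter $a$ that occurs an odd number of times in $u_{t+1}\cdots u_{t'}$.

In each completed copy of $u$, duplicate the factor $u_{t+1}\cdots u_{t'}$, together with the part of the thread between the two visits. The formulas and letters at the two ends agree, so the local conditions on threads are preserved. The set of variables regenerated infinitely often is unchanged. Each modified copy, followed by its query, is a bad block.

If the play advances infinitely often, we have a thread on a word $z(eb_1e)(eb_2e)\cdots$ with all $b_i$ bad. Otherwise the modified thread uses only a finite prefix. That prefix extends to a word of the same form, since any word in $A^*$ extends to a bad block. In both cases Lemma~\ref{lem:common} applies.
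\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pump}]
Let $\mathbb S$ be a single path spelling $ze^\omega$. In $\mathbb S^+$, call $(\gamma,s)$ \emph{safe} if $s$ lies on this path and $\gamma\in\tau_b$ for its letter $b$. The initial position for $\psi$ is safe. We show that $\exists$ wins from it.

She can keep the play safe until it enters $\mathbb U$ at a winning position. For non-modal formulas this holds because $\tau_b$ is the type of an actual world with letter $b$. In particular, safe literals are true. At $\nabla\Phi$ she uses Lemma~\ref{lem:types}(2). If $\forall$ chooses a member, she answers in $\mathbb U$. If he chooses a world of $\mathbb U$, she chooses a member in its type. If he chooses the next world of the path, with letter $b'$, she chooses a member in $\tau_{b'}$.

At a safe pending position, unless she is already following a thread, she selects one on the remaining suffix. This is possible by Lemma~\ref{lem:threads}, since every suffix has the form $z'e^\omega$ with $z'$ non-empty. She follows the thread until it ends or $\forall$ leaves it. He can leave only by forcing the play into $\mathbb U$, where she wins, or by choosing the other conjunct of a conjunction. That conjunct is safe, and it is non-pending by Lemma~\ref{lem:active}(3).

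An infinite play on the path therefore either ends in one infinite thread or visits non-pending formulas infinitely often. She wins the former by the definition of a thread and the latter by Lemma~\ref{lem:active}(2). So $\psi$ holds at the first world, and $e^\omega$ is the required bad word.
\end{proof}

\section{Concluding remarks}

Doubly exponential length is unavoidable for the normal forms of the completeness proof, even if they are only required to be aconjunctive. The lifting theorem of~\cite{Tam} establishes Claim~(g) at that size. Maximal forms make the claim immediate, at the cost of one more exponential in both formula length and automaton states. Our bounds concern normal forms, and we claim no lower bound for arbitrary derivations in $\Koz$. Two questions remain.
\begin{enumerate}
\item \emph{The top exponent.} It is linear in our lower bounds and polynomial in our upper bounds. The examples use only least fixpoints, so alternation may force larger exponents.
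\item \emph{A fixed vocabulary.} We have not determined the bounds when the number of propositional variables is fixed.
\end{enumerate}

\end{document}
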